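# Sharp Uniform in Bandwidth Rates for Kullback–Leibler Divergence Estimators Based on Bias Reduced Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the plug-in estimator of the Kullback–Leibler divergence built on a bias reduced kernel, in any dimension, for densities of any smoothness $s$ that may have zeros and unbounded support. We approximate it almost surely, uniformly in the bandwidth and the truncation level, by an average of independent variables. This gives faster rates of strong consistency, an exact law of the iterated logarithm, and asymptotically normal tests with data-driven bandwidths. Matching lower bounds determine the worst-case error for every admissible bandwidth sequence. For $s>6$ the zeros of the density produce a new error term. As a result, the estimator needs smoothness about $d^2/8$ to reach the parametric rate in high dimension $d$.

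## 1. Introduction

Consider independent observations $X,X_1,X_2,\dots$ with an unknown density $f$ on $\mathbb R^d$, and a candidate model with density $g=f_\theta$. The fit of the model is measured by the Kullback–Leibler divergence (KLD) $\mathcal D=\int f\log(f/g)$. A natural estimator replaces $f$ by a kernel density estimator. Since the bandwidth $h$ is usually chosen from the data, one wants error bounds that hold simultaneously for all $h$ in an interval $[a_n,b_n]$.

Einmahl and Mason [1] obtained such bounds for the density estimator itself. Giné and Mason [2] proved uniform in bandwidth limit theorems for leave-one-out estimators of integral functionals, which cover the entropy when $f$ is bounded away from zero on its support. Bouzebda and Elhattab [3] treated the entropy by discarding the region where the estimate falls below a threshold. They asked for uniformity in this threshold, and for results like those of [2] without a lower bound on $f$. Ngom, Djibril Moussa and Nkurunziza [4, Theorem 3] combined a threshold $\varepsilon_n$ with the bias reduced estimator of Xie and Wu [5]. For $d=1$, $b_n\to0$ and $na_n/\log n\to\infty$, they stated the almost sure rate

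$$\sqrt{\frac{\log(1/a_n)\vee\log\log n}{na_n}}\ \vee\ b_n. \tag{1}$$

Their proof treats $1/\varepsilon_n$ as a constant and uses $\int_{\mathbb R}1/f<\infty$, which no density satisfies. We therefore state explicit conditions on the threshold, the tails and the model.

More is known for a single bandwidth sequence. Eggermont and LaRiccia [6] proved asymptotic normality of a kernel entropy estimator on the line. The closest result to ours is that of Han, Jiao, Weissman and Wu [7, Theorem 3]. For nonnegative kernels and $L^p$ smoothness $s\le2$, they showed that the best worst-case rate of the plug-in entropy estimator is $n^{-s/(s+d)}+n^{-1/2}$, with no lower bound on $f$. They identified the negative values of higher order kernels as the obstacle to $s>2$; see also Patschkowski and Rohde [8]. Other estimators reach the rate $n^{-1/2}$ when the derivatives of $f$ are controlled relative to $f$ (Berrett, Samworth and Yuan [9]), or when $f/g$ is bounded above and below (Holzmann and Meister [10]).

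Our first purpose is to replace (1) by a sharp bound, for signed kernels and all $s$ and $d$. In the setting of [4], with a symmetric kernel, compactly supported $f$ and a small threshold, our rate is

$$\sqrt{\frac{\log\log n}{n}}+\frac{\log(na_n)}{na_n}+b_n^4\log\frac1{b_n}.$$

Keeping the negative part of the density estimate removes the last two logarithms. Our second purpose is to show that the bound cannot be improved. It follows that the plug-in rate of [7] extends to Hölder classes with $s\le6$, and fails for every $s>6$ in high dimension.

Section 2 reviews the estimators and lists the assumptions. Section 3 studies smooth densities near their zeros. The main theorem is proved in Section 4 and its sharpness in Section 5. Section 6 treats tests for model selection, and Section 7 concludes.

## 2. A review of the bias reduced estimators

For a kernel $\varphi$, put $\varphi_h=h^{-d}\varphi(\cdot/h)$ and

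$$\hat f(x)=\hat f_{n,h}(x)=\frac1n\sum_{i=1}^n\varphi_h(x-X_i),\qquad f_h=\mathbb E\hat f=\varphi_h*f.$$

The estimator of [4, 5] has $d=1$ and $\varphi=K-\frac{\mu_2}2K''$, where $K$ is a centered density with variance $\mu_2$. We consider two estimators of $\mathcal D$:

$$\widehat{\mathcal D}_{n,h,\varepsilon}=\int_{\{\hat f\ge\varepsilon\}}\hat f\log\frac{\hat f}{g},\qquad \widetilde{\mathcal D}_{n,h}=\int\hat f\log\frac{|\hat f|}{g}. \tag{2}$$

The first is the estimator of [4]. The second needs no threshold.

Fix $s>0$ and let $r=\lceil s\rceil$. Write $|D^kf(x)|=\max_{|\nu|=1}|\partial_\nu^kf(x)|$. We use the following conditions.

**(H.1)** The kernel $\varphi$ has bounded variation, and $(1+|u|)^j\varphi(u)$ is bounded for every $j$. Moreover $\int\varphi=1$, and the moments of $\varphi$ of orders $1,\dots,r-1$ vanish.

**(H.2)** $|D^kf|\le L$ for $0\le k<s$, and $|D^{r-1}f(x)-D^{r-1}f(y)|\le L|x-y|^{s-r+1}$.

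**(H.3)** $g>0$, $\log g\in C^r$ and $\mathbb E\log^2g(X)<\infty$. For some $\beta>0$, $|D^r\log g(x)|\le C(1+|x|)^\beta$ and $\mathbb E|X|^\beta<\infty$. If $s>6$, all moments of $X$ are finite.

**(H.4)** For some $\eta\in(0,1/4]$, the function $\Gamma(x)=\int|\varphi(u)|\sup_{0<h\le1}g(x+hu)^{-2\eta}\,du$ satisfies $\mathbb E\Gamma(X)<\infty$.

Condition (H.4) is needed only for $\widehat{\mathcal D}$. The kernel $K-\frac{\mu_2}2K''$ has the required vanishing moments for $s=3$, and for $s=4$ if $K$ is symmetric. With Gaussian $K$, conditions (H.3) and (H.4) hold for a Gaussian model and sub-Gaussian data. They also hold for a Student model and data with any positive moment.

Let $(\varepsilon_n)$ be a sequence in $[0,1]$, and let $\mathcal K$ be the set of even integers in $[2,s)$. For $n^{-1/d}\le h\le1$, define

$$t=\frac1{nh^d},\qquad \tau=h^s+t+\varepsilon_n,\qquad \Lambda_k=(th^k)^{\frac{k+1}{2k}},$$

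$$W(v)=\int f\log\Big(1+\frac vf\Big),\qquad R_n(h)=W(\tau)+\sum_{k\in\mathcal K}\Lambda_k. \tag{3}$$

Constants $c,C>0$ may change from line to line and never depend on $n$, $h$ or $\varepsilon_n$. The function $W$ is increasing and concave, and

$$v\,|\{f\ge v\}|\le CW(v),\qquad W(v)\ge cv\quad(0<v\le3). \tag{4}$$

If $f$ has compact support, then $W(v)\le Cv$. In general, Hölder's inequality and $\mathbb E|X|^\beta<\infty$ give

$$\int f^{1-\gamma}<\infty\quad\text{and}\quad W(v)\le Cv^\gamma\qquad\text{for }0<\gamma<\frac\beta{d+\beta}. \tag{5}$$

By (H.2), the Taylor polynomial of $f$ at $x$ of degree $r-1$ approximates $f(y)$ within $L|y-x|^s$. All norms on polynomials of this degree are equivalent, so

$$\varrho^k|D^kf(x)|\le C\Big(\varrho^{-d}\int_{B(x,\varrho)}f+\varrho^s\Big)\qquad(\varrho>0,\ 0\le k<s). \tag{6}$$

Let $\omega(u)=(1+|u|)^{-d-s-2}$ and $\bar f(x)=\int\omega(u)f(x+hu)\,du$. Since $\omega$ is even, odd Taylor terms integrate to zero, and

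$$\bar f\le C\Big(f+h^s+\sum_{k\in\mathcal K}h^k|D^kf|\Big). \tag{7}$$

We shall use Rosenthal's inequality [11, Theorem 2.12]: for martingale differences $d_i$ and $p\ge2$,

$$\Big\|\sum d_i\Big\|_p\le C_p\Big\|\sum\mathbb E(d_i^2\mid\mathcal F_{i-1})\Big\|_{p/2}^{1/2}+C_p\Big(\sum\mathbb E|d_i|^p\Big)^{1/p}.$$

Here and below, $\|\cdot\|_p$ is the norm of a random variable. Put $\sigma^2(x)=\operatorname{Var}\hat f(x)$. Every positive power of $|\varphi|$ is $O(\omega)$, so at each point

$$|f_h-f|\le Ch^s,\quad \mathbb E|\hat f|\le C\bar f,\quad \sigma^2\le Ct\bar f,\quad \|\hat f-f_h\|_p\le C_p\Big(\sqrt{t\bar f}+t\Big). \tag{8}$$

Finally, set

$$\psi(y)=y\log|y|,\qquad b=\mathbb E\psi(\hat f)-\psi(f_h),\qquad \mathcal E=\min\Big(\sqrt{t\bar f},\ t\bar f/f\Big).$$

For real $a,a'$, not both zero, homogeneity and local integrability of the logarithm give

$$\psi(a+a')-\psi(a)=a'\Big(1+\int_0^1\log|a+\vartheta a'|\,d\vartheta\Big),\qquad\int_0^1\log|a+\vartheta a'|\,d\vartheta=\log(|a|+|a'|)+O(1). \tag{9}$$

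**Proposition 1.** *Under (H.1) and (H.2), at every point,*

$$|b|\le C\min(\sigma,\sigma^2/|f_h|),\qquad |b|+\|\hat f_-\|_2\le C(\mathcal E+\tau).$$

**Proof.** Let $J(z,y)=\psi(z+y)-\psi(z)-y(1+\log_+|z|)$. For $|z|\ge1$ it equals $z[\psi(1+y/z)-y/z]$, and $|\psi(1+a)-a|\le Ca^2$ for all real $a$. Hence

$$(1+|z|)\,|J(z,y)|\le C(1+y^2), \tag{10}$$

the case $|z|\le1$ being immediate. If $\sigma>0$, then

$$b=\sigma\,\mathbb EJ\big(f_h/\sigma,\ (\hat f-f_h)/\sigma\big), \tag{11}$$

which proves the first bound.

If $f\ge C'h^s$ with $C'$ large, then $f_h\ge f/2$. Thus $|b|\le C\mathcal E$ and $\hat f_-\le\min(|\hat f-f_h|,\,2|\hat f-f_h|^2/f)$, and we apply (8) with $p=4$. If $f<C'h^s$, both $|b|$ and $\|\hat f_-\|_2$ are at most $C(\sqrt{t\bar f}+h^s)$, and $\sqrt{t\bar f}\le\mathcal E+f$. ∎

## 3. Smooth densities near their zeros

When $s>2$, the local average $\bar f$ can be much larger than $f+h^s$. We measure the set where this happens with a version of the control function of Fefferman and Phong [12]; related constructions appear in [13, 14]. We also use the following sublevel set estimate [15]: if $k\ge1$ and $|F^{(k)}|\ge\mu$ on an interval, then

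$$|\{|F|\le\lambda\}|\le C_k(\lambda/\mu)^{1/k}\quad\text{on that interval}. \tag{12}$$

Conditions (H.1)–(H.3) are assumed throughout this section.

**Lemma 1.** *There is a Lipschitz function $\rho\ge0$, tending to zero at infinity, such that $f\le\rho^s$ and $|D^kf|\le C\rho^{s-k}$ for $k<s$. There is also $c_0>0$ with the following property. If $\varrho=\rho(x)>0$ and $B=B(x,c_0\varrho)$, then $\varrho/2\le\rho\le2\varrho$ on $B$, and for $\lambda,\mu>0$ and $1\le k<s$,*

$$|B\cap\{f\le\lambda\varrho^s\}|\le C\lambda^{1/r}|B|, \tag{13}$$

$$|B\cap\{f\le\lambda,\ |D^kf|\ge\mu\}|\le C(\lambda/\mu)^{1/k}|B|/\varrho. \tag{14}$$

**Proof.** Let $\delta(x)=\max_{0\le k<s}|D^kf(x)|^{1/(s-k)}$. Taylor's formula gives $f(y)^{1/s}\le A(\delta(x)+|y-x|)$ for a constant $A$. Define

$$\rho(x)=\sup_y\big(f(y)^{1/s}-A|x-y|\big).$$

This function is $A$-Lipschitz, and $f^{1/s}\le\rho\le A\delta$. It tends to zero at infinity because $f$, being uniformly continuous and integrable, does. Since $f(y)\le(\rho(x)+A|y-x|)^s$, letting $\varrho\downarrow\rho(x)$ in (6) gives the derivative bounds.

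Fix $x$ with $\varrho=\rho(x)>0$, and choose $j<s$ with $|D^jf(x)|=\delta(x)^{s-j}\ge c\varrho^{s-j}$. Two nonzero homogeneous polynomials are simultaneously nonzero at some unit vector. By compactness, there are $c_1>0$ and a finite set $\mathcal N$ of unit vectors with this property: for any two homogeneous polynomials of degrees less than $s$, some $\nu\in\mathcal N$ makes both absolute values at least $c_1$ times their maxima on the unit sphere.

Call $\nu\in\mathcal N$ *good* if $|\partial_\nu^jf(x)|\ge c_1|D^jf(x)|$. Taylor's formula gives $|D^jf(y)-D^jf(x)|\le Cc_0^{s-r+1}\varrho^{s-j}$ for $y\in B$. For small $c_0$ we therefore have, on $B$, both $\varrho/2\le\rho\le2\varrho$ and

$$|\partial_\nu^jf|\ge c\varrho^{s-j}\quad\text{for every good }\nu.$$

If $j\ge1$, apply (12) on the chords of $B$ in a good direction. If $j=0$, then $f\ge c\varrho^s$ on $B$. In both cases

$$|B\cap\{f\le\lambda\varrho^s\}|\le C\lambda^{1/k}|B|\qquad\text{for }\max(j,1)\le k\le r.$$

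This gives (13). It also gives (14) for $k\ge j$, because the set in (14) is empty unless $\mu\le C\varrho^{s-k}$.

Let $k<j$. Each $y\in B$ with $|D^kf(y)|\ge\mu$ satisfies $|\partial_\nu^kf(y)|\ge c_1\mu$ for some good $\nu$. On a chord parallel to $\nu$, Rolle's theorem shows that $\partial_\nu^kf$ takes each value at most $j-k$ times. So $\{|\partial_\nu^kf|\ge c_1\mu\}$ meets the chord in at most $2r+1$ intervals. Apply (12) on each interval, integrate over the chords, and sum over $\nu$. ∎

Let $\Omega=\{\rho^s>\tau\}$. By Besicovitch's covering theorem, $\Omega$ is covered with bounded overlap by balls $B_i=B(x_i,c_0\rho_i)$, where $x_i\in\Omega$ and $\rho_i=\rho(x_i)$. By (13), $f\asymp\rho_i^s$ on at least half of $B_i$. Hence, for each real $\gamma$,

$$\sum_i\rho_i^{s\gamma}|B_i|\le C_\gamma\int_{\{f\ge c\tau\}}f^\gamma. \tag{15}$$

Inequality (13) also gives $\int_{B_i}\log(\rho^s/f)\le C|B_i|$. Using (4) and (15) with $\gamma=0$, we get

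$$\tau\int_\Omega\Big(1+\log\frac{\rho^s}f\Big)\le CW(\tau). \tag{16}$$

**Lemma 2.** *We have $\int_\Omega\mathcal E\le CR_n(h)$.*

**Proof.** The map $z\mapsto\min(\sqrt z,z/f)$ is increasing and subadditive, so the terms of (7) can be treated separately. The terms $f$ and $h^s$ contribute at most $C\tau|\Omega|\le CW(\tau)$.

Fix $k\in\mathcal K$. Let $S=B_i\cap\{\mu\le|D^kf|<2\mu\}$ and $a=(th^k\mu)^{1/2}$. Since $k\ge2$, (14) gives

$$\int_S\min\Big(a,\frac{a^2}f\Big)\le\sum_{l\ge0}2^{1-l}a\,|S\cap\{f\le2^la\}|\le Ca\Big(\frac a\mu\Big)^{1/k}\frac{|B_i|}{\rho_i}=C\Lambda_k\,\mu^{\frac{k-1}{2k}}\frac{|B_i|}{\rho_i}.$$

Sum over dyadic $\mu\le C\rho_i^{s-k}$, and then over $i$ using (15). The total is at most

$$C\Lambda_k\int_{\{f\ge c\tau\}}f^{\gamma_k},\qquad\text{where }\gamma_k=\frac{s(k-1)-k(k+1)}{2ks}.$$

From $t\le\tau$ and $h^s\le\tau$ we get $\Lambda_k\le\tau^{1-\gamma_k}$. If $\gamma_k\le0$, the total is thus at most $C\tau|\{f\ge c\tau\}|\le CW(\tau)$. If $\gamma_k>0$, then $s>k(k+1)/(k-1)\ge6$. All moments of $X$ are then finite, so $\int f^{\gamma_k}<\infty$ by (5). ∎

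**Remark 1.** For $s\le6$ all $\gamma_k$ are nonpositive, so $\Lambda_k\le C\tau$ and $R_n(h)\asymp W(\tau)$.

**Lemma 3.** *We have $\int\bar f\log(1+\tau/\bar f)\le CW(\tau)$.*

**Proof.** The integral equals $\iint f(y)\omega(u)\log(1+\tau/\bar f(y+hu))\,du\,dy$. Put $x=y+hu$ and $z=\tau/f(y)$. It suffices to prove

$$\log(1+\tau/\bar f(x))\le C(1+|u|)^{s+1}\log(1+z). \tag{17}$$

Taylor's formula at $x$ and (6) give $f(y)\le C(1+|u|)^s(\bar f(x)+h^s)$. If $z\le c'(1+|u|)^{-s}$ with $c'$ small, the term $h^s$ can be absorbed in the left side. Then $\tau/\bar f(x)\le C(1+|u|)^sz$, and (17) follows.

Otherwise, apply (6) at $y$ with $k=0$ and $\varrho=\min(h,cf(y)^{1/s})$, where $c$ is small. This gives $\int_{B(y,\varrho)}f\ge cf(y)\varrho^d$, and so

$$\bar f(x)\ge c\,\omega(u)f(y)(1+z)^{-d/s}.$$

The left side of (17) is therefore at most $C(1+|u|)+C\log(1+z)$. In the present case $1\le C(1+|u|)^s\log(1+z)$, so (17) holds again. ∎

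## 4. Strongly consistent Kullback–Leibler divergence estimators

Put

$$T_n=\frac1n\sum_{i=1}^n\log\frac{f(X_i)}{g(X_i)},\qquad \Sigma^2=\operatorname{Var}\log\frac{f(X)}{g(X)},\qquad \mathcal L(v)=v\log(e+1/v).$$

Then $\mathbb ET_n=\mathcal D$, and $\Sigma<\infty$ by (5) and (H.3). The function $\mathcal L$ is increasing and subadditive.

**Theorem 1.** *Assume (H.1)–(H.3). There are $C,\kappa>0$ such that, with probability one, for all large $n$ and simultaneously for all $h\in[n^{-1/d},1]$,*

$$|\widetilde{\mathcal D}_{n,h}-T_n|\le CR_n(h)+n^{-1/2-\kappa}. \tag{18}$$

*If (H.4) also holds, then in the same sense*

$$\sup_{0\le\varepsilon\le\varepsilon_n}|\widehat{\mathcal D}_{n,h,\varepsilon}-T_n|\le C\mathcal L(R_n(h))+n^{-1/2-\kappa}. \tag{19}$$

In (18) one may take $\varepsilon_n=0$. The classical law of the iterated logarithm for $T_n$ gives the following consequence.

**Corollary 1.** *Assume (H.1)–(H.4). Let $n^{-1/d}\le a_n\le b_n\le1$ and $R_n^*=\sup_{a_n\le h\le b_n}R_n(h)$. With suprema over $h\in[a_n,b_n]$ and $\varepsilon\in[0,\varepsilon_n]$,*

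$$\sup|\widehat{\mathcal D}_{n,h,\varepsilon}-\mathcal D|=O\Big(\sqrt{\frac{\log\log n}n}+\mathcal L(R_n^*)\Big)\quad a.s.$$

*The right side tends to zero whenever $b_n\to0$, $na_n^d\to\infty$ and $\varepsilon_n\to0$. If $\mathcal L(R_n^*)=o(\sqrt{\log\log n/n})$, then*

$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\ \sup|\widehat{\mathcal D}_{n,h,\varepsilon}-\mathcal D|=\Sigma\quad a.s.$$

*The same statements hold for $\widetilde{\mathcal D}_{n,h}$ without (H.4), with $R_n^*$ in place of $\mathcal L(R_n^*)$.*

**Remark 2.** Take $d=1$, $s\in\{3,4\}$ and $\varepsilon_n\le1/(na_n)$. If $X$ has a moment of order greater than one, the rate is

$$O\Big(\sqrt{\log\log n/n}+(na_n)^{-\gamma}+b_n^{s\gamma}\Big)$$

for some $\gamma>1/2$. If all moments are finite, this holds for every $\gamma<1$. The rate is of smaller order than (1) for every pair $(a_n,b_n)$ allowed in [4].

The proof of Theorem 1 rests on two lemmas, one for the expectation and one for the fluctuations. Let $\chi(y)=y_-+\min(y_+,\varepsilon_n)$ and

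$$Z=\int\psi(\hat f)-\frac1n\sum_{i=1}^n\log f(X_i),\qquad M=\int\chi(\hat f),\qquad U=\int|\hat f|^{3/2}.$$

**Lemma 4.** *Under (H.1)–(H.3), $|\mathbb EZ|+\mathbb EM\le CR_n(h)$. Moreover,*

$$\Big|\int\psi(f_h)-\int\psi(f)\Big|\le CW(h^s). \tag{20}$$

**Proof.** Let $q=\max(\rho^s,\tau)$ and $\ell=\log(q/\tau)$. Since $\int(f_h-f)=0$,

$$\mathbb EZ=\int(f_h-f)\ell+\int q\big[\mathbb E\psi(\hat f/q)-\psi(f/q)\big].$$

*The first integral.* The function $\ell$ is Lipschitz with compact support, and $|\nabla\ell|\le C\rho^{-1}\mathbf 1_\Omega$ almost everywhere. We have

$$\int(f_h-f)\ell=\iint f(y)\varphi(u)[\ell(y+hu)-\ell(y)]\,du\,dy=\int V\cdot\nabla\ell,$$

where $V(x)=h\int_0^1\!\int u\,\varphi(u)f(x-\vartheta hu)\,du\,d\vartheta$. By (H.1), the Taylor terms of $f$ of degree at most $r-2$ do not contribute to $V$. On $\Omega$ we have $h\le\rho$, so

$$|V|\le C(h^r\rho^{s-r+1}+h^{s+1})\le Ch^s\rho.$$

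The first integral is thus at most $Ch^s|\Omega|\le CW(\tau)$ in absolute value.

*The second integral over $\Omega$.* The integrand equals $b+q[\psi(f_h/q)-\psi(f/q)]$. By Proposition 1 and (9), its absolute value is at most

$$C(\mathcal E+\tau)+Ch^s\big(1+\log(\rho^s/f)\big).$$

Lemma 2 and (16) bound the integral by $CR_n(h)$.

*The second integral over $\Omega^c$.* Here $q=\tau$ and $f\le\tau$. Also $\bar f\le C\tau$ by (7), so $\mathbb E\hat f^2\le C\tau\bar f$. We use $|\psi(y)|\le y^2+|y|\log(1+1/|y|)$, whose last term is increasing and concave in $|y|$. This gives

$$\tau\,\mathbb E|\psi(\hat f/\tau)|\le C\bar f\log(1+\tau/\bar f),\qquad\text{while}\qquad \tau|\psi(f/\tau)|\le f\log(1+\tau/f).$$

By Lemma 3 the integral is $O(W(\tau))$. This proves the bound on $\mathbb EZ$.

Replacing $\hat f$ by $f_h$ and $\tau$ by $h^s$ removes the term $b$ and proves (20). Indeed, (16) and Lemma 3 use only $\tau\ge h^s$.

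Finally, $\mathbb E\chi(\hat f)\le C\min(\bar f,\tau)+C\mathbf 1_\Omega(\mathcal E+\tau)$ by (8) and Proposition 1. Lemmas 2 and 3, with (16), give the bound on $\mathbb EM$. ∎

**Lemma 5.** *Under (H.1)–(H.3), there are $C,\kappa>0$ such that, with probability one, for all large $n$ and all $h\in[n^{-1/d},1]$,*

$$|Z-\mathbb EZ|+|M-\mathbb EM|\le n^{-\kappa}(\tau+n^{-1/2}),\qquad U\le C.$$

**Proof.** We use the classical martingale difference method, with a bound on the influence of an observation that depends on its location.

*Influence of one observation.* Let $\hat f^{(i)}=\hat f-n^{-1}\varphi_h(\cdot-X_i)$. For $f(y)>0$, put

$$a=\frac{\hat f^{(i)}(y+hu)}{f(y)},\qquad a'=\frac{t\varphi(u)}{f(y)},\qquad \xi=|a-1|+|a'|+\frac{\varepsilon_n}{f(y)}.$$

By (9) and a change of variables, $Z$ is the sum of a variable not depending on $X_i$ and of $\Xi_i(X_i)/n$, where

$$\Xi_i(y)=\int\varphi(u)\int_0^1\log|a+\vartheta a'|\,d\vartheta\,du.$$

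The same holds for $M$, with $\chi'\big(f(y)(a+\vartheta a')\big)$ in place of the logarithm.

If $\xi\le1/2$, the inner integral is at most $2\xi$ in absolute value for $Z$, and it vanishes for $M$. If $\xi>1/2$, its absolute value is at most $C+\log(1+\xi)+\log_+(1/|a'|)$ for $Z$, by (9), and at most $1$ for $M$. Since $1/|a'|\le Ln/|\varphi(u)|$, in all cases

$$|\Xi_i(y)|\le C\log n\int\omega(u)\log(1+\xi)\,du.$$

Let $p\ge4$ and $\alpha_0=\min(1/2,1/s)$. We have $|\hat f^{(i)}-\hat f|\le Ct$ and $|f(y+hu)-f(y)|\le C(h|u|)^{\min(s,1)}$. So (8) gives $\|\xi\|_p\le C_p(1+|u|)\tau^{\alpha_0}/f(y)$.

Write $m=\|\xi\|_p$. Then $\|\log(1+\xi)\|_p\le C\log(1+m)$. For $m\le1$ this follows from $\log(1+\xi)\le\xi$, and for $m>1$ from $\log(1+\xi)\le\log(1+m)+\xi/m$. Therefore

$$\|\Xi_i(y)\|_p\le C_p\log n\,\log\big(1+\tau^{\alpha_0}/f(y)\big).$$

Fix $\gamma\le1/2$ as in (5), and let $\alpha=\alpha_0\gamma/2\le1/4$. Then

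$$\int\|\Xi_i(y)\|_p^2f(y)\,dy\le C_p\tau^{2\alpha}\log^2n,\qquad\int\|\Xi_i(y)\|_p^pf(y)\,dy\le C_p\log^pn.$$

The exponent $\alpha$ does not depend on $p$.

*Moments.* Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$. The martingale differences of $Z$, or of $M$, are

$$d_i=n^{-1}\big[\mathbb E(\Xi_i(X_i)\mid\mathcal F_i)-\mathbb E(\Xi_i(X_i)\mid\mathcal F_{i-1})\big].$$

The function $\Xi_i$ is independent of $X_i$. By the inequalities of Jensen and Minkowski,

$$\|\mathbb E(d_i^2\mid\mathcal F_{i-1})\|_{p/2}\le n^{-2}\int\|\Xi_i(y)\|_p^2f(y)\,dy.$$

Rosenthal's inequality and $\tau\ge1/n$ now yield

$$\|Z-\mathbb EZ\|_p+\|M-\mathbb EM\|_p\le C_p\big(n^{-1/2}\tau^\alpha+n^{1/p-1}\big)\log n\le C_pn^{-1/2}\tau^\alpha\log n.$$

Considering separately $\tau\le n^{-1/4}$ and $\tau>n^{-1/4}$, we obtain, with $\kappa=\alpha/16$,

$$\|Z-\mathbb EZ\|_p+\|M-\mathbb EM\|_p\le C_pn^{-2\kappa}(\tau+n^{-1/2}). \tag{21}$$

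Next, $\mathbb EU\le\mathbb E\int(|\hat f|+\hat f^2)\le C$. Changing one observation changes $U^{2/3}$, the $L^{3/2}(\mathbb R^d)$ norm of $\hat f$, by at most $Ch^{-d/3}/n\le Cn^{-2/3}$. The bounded differences inequality gives $\mathbb P(U>C)\le\exp(-cn^{1/3})$ for large $C$.

*Uniformity in $h$.* For $1\le\lambda\le2$ and $\varrho\ge1$, bounded variation gives $\int_{|u|\le\varrho}|\varphi-\varphi_\lambda|\le C\varrho(\lambda-1)$. Take $\varrho=(\lambda-1)^{-1/(d+3)}$, and use Cauchy–Schwarz on this ball and the decay of $\varphi$ outside it. We get

$$\int|\varphi-\varphi_\lambda|^{1/2}\le C(\lambda-1)^{1/(d+3)}.$$

We have $|\hat f|\le Cn$. On $[-Cn,Cn]$, the functions $\psi$, $\chi$ and $|\cdot|^{3/2}$ are Hölder of order $1/2$ with constant $O(n)$. Replacing $h$ by $\lambda h$ therefore changes $Z$, $M$ and $U$ by at most $Cn^{3/2}(\lambda-1)^{1/(d+3)}$, whatever the sample.

Choose a geometric grid of bandwidths with ratio $1+n^{-3(d+3)}$. It has polynomially many points, and the changes between neighbouring points are $O(n^{-3/2})$. On the grid, apply the tail bound for $U$, and Markov's inequality with (21) for a sufficiently large $p$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

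**Proof of Theorem 1.** By Taylor's formula, (H.1) and (H.3),

$$\Big|\int\varphi(u)\log g(x+hu)\,du-\log g(x)\Big|\le Ch^r(1+|x|)^\beta.$$

Consequently

$$|\widetilde{\mathcal D}_{n,h}-T_n-Z|\le\frac{Ch^r}n\sum_{i=1}^n(1+|X_i|)^\beta. \tag{22}$$

Since $h^r\le\tau\le CW(\tau)$, the strong law of large numbers and Lemmas 4 and 5 give (18).

For $\varepsilon\le\varepsilon_n$, let $S=\{\hat f<\varepsilon\}$, so that $\int_S|\hat f|\le M$. Use $|\log z|\le\eta^{-1}\log(z^\eta+z^{-\eta})$ and Jensen's inequality for the normalized measure $|\hat f|\mathbf 1_S\,dx$. This gives

$$|\widehat{\mathcal D}_{n,h,\varepsilon}-\widetilde{\mathcal D}_{n,h}|\le\int_S|\hat f|\,\Big|\log\frac{|\hat f|}g\Big|\le\frac M\eta\log\Big(1+\frac QM\Big), \tag{23}$$

where

$$Q=\int\big(|\hat f|^{1+\eta}g^{-\eta}+|\hat f|^{1-\eta}g^\eta\big)\le C+U+\frac1n\sum_{i=1}^n\Gamma(X_i).$$

By (H.4) and the two lemmas, almost surely, for large $n$ and all $h$, we have $Q\le C$ and $M\le CR_n(h)+n^{-1/2-\kappa}$. So (19) follows from (18) and (23), after decreasing $\kappa$. ∎

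## 5. Sharpness of the rates

Let $\mathcal H_L$ be the class of densities that satisfy (H.2) and vanish outside $B(0,5)$.

**Theorem 2.** *Let $\varphi$ satisfy (H.1), and let $g$ satisfy the positivity, smoothness and growth conditions of (H.3). There is $L_0$ such that the following holds for every $L\ge L_0$ and every sequence $h=h_n\to0$ with $nh^d\to\infty$. Put*

$$R=h^s+\frac1{nh^d}+\sum_{k\in\mathcal K}\Big(\frac{h^{k-d}}n\Big)^{\frac{k+1}{2k}}.$$

*Then, as $n\to\infty$,*

$$\sup_{f\in\mathcal H_L}\mathbb E|\widetilde{\mathcal D}_{n,h}-\mathcal D|\asymp n^{-1/2}+R. \tag{24}$$

*Suppose also that $\varphi<0$ on a set of positive measure, which is automatic for $s>2$. If $\Gamma$ is bounded on $B(0,5)$ and $\varepsilon_n=o(R)$, then*

$$\sup_{f\in\mathcal H_L}\mathbb E|\widehat{\mathcal D}_{n,h,\varepsilon_n}-\mathcal D|\asymp n^{-1/2}+R\log(1/R). \tag{25}$$

**Proof.** The constants in Lemma 4 and (21) are uniform over $\mathcal H_L$. On this class $W(v)\le Cv$ and $\Sigma\le C$. The upper bounds follow by taking expectations in (22) and (23), since $M\log(1+Q/M)$ is jointly concave in $(M,Q)$.

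For the lower bounds, take $\tau=h^s+t$. Passing to subsequences, we may assume that each case distinction below is the same for all $n$. For $k\in\{0\}\cup\mathcal K$, define the densities

$$F_k(x)=c_k(4|x|^2-1)^k(1-|x|^2)_+^{r+1}.$$

Let $w$ be a smooth density supported in $B(x_0,1)$, where $|x_0|=4$.

At a fixed positive distance from the support of $f$, we have $|\hat f(x)|\le C_jh^j(1+|x|)^{-j}$ for every $j$. Such regions contribute $O(h^j)$, for every $j$, to all the integrals below, and we discard them. By (22), the bias $\mathcal B(f)=\mathbb E\widetilde{\mathcal D}_{n,h}-\mathcal D$ satisfies

$$\mathcal B(f)=\int b+\int[\psi(f_h)-\psi(f)]+O(h^s),$$

where the remainder does not depend on $L$.

*Step 1: the term $n^{-1/2}$.* Along the family $(1-\vartheta)F_0+\vartheta w$, the divergence is a smooth, strictly convex function of $\vartheta\in(0,1)$. Take two parameters at distance $n^{-1/2}$ near a point where its derivative is nonzero. Their values of $\mathcal D$ differ by at least $cn^{-1/2}$, while the divergence between the two laws of the sample stays bounded. Le Cam's two-point bound gives risk at least $cn^{-1/2}$ for every estimator.

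*Step 2: a Gaussian approximation.* Let $N$ be standard normal, and let

$$G(z)=\mathbb EJ(z,N)=\mathbb E\psi(z+N)-\psi(z).$$

This function is continuous, and $G(0)=0$. For $z>0$, the map $y\mapsto\psi(z+y)+\psi(z-y)$ is strictly increasing on $[0,\infty)$, because its derivative is $\log|(z+y)/(z-y)|$. Hence $G(z)>0$. The function $(1+|z|)J(z,y)$ extends continuously to $z=\pm\infty$, with values $\pm y^2/2$. By (10), $zG(z)\to1/2$, so $G(z)\ge c/z$ for $z\ge1$.

The summands of $(\hat f-f_h)/\sigma$ are bounded by $Ct/\sigma$. Along any sequence of points where $t/\sigma\to0$, this variable converges in law to $N$, with bounded fourth moments. Put $z=f_h/\sigma$. By (10), (11) and compactness of $[-\infty,\infty]$,

$$(1+|z|)\,|b/\sigma-G(z)|\to0 \tag{26}$$

uniformly on any sets on which $t/\sigma\to0$ uniformly.

*Step 3: the terms $t$ and $\Lambda_k$.* Let $f=F_k$ and fix $\zeta\in(0,1/8)$. On the shell $\big||x|-1\big|\le\zeta$, inequality (7) gives $\bar f\le C(f+h^s)$. By Proposition 1, this shell contributes at most $C\zeta\tau$ to $\int|b|$.

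On $B(0,1-\zeta)$, put $\Delta(x)=\big||x|-1/2\big|$. There

$$f\asymp\Delta^k,\qquad \sigma^2=t\int\varphi^2(u)f(x-hu)\,du-\frac{f_h^2}n\asymp t(\Delta+h)^k.$$

For the lower bound on $\sigma^2$, take a bounded set of positive measure on which $\varphi^2\ge c$. On at least half of it, $\Delta(x-hu)\ge c(\Delta(x)+h)$. The term $f_h^2/n=th^df_h^2$ is negligible. On $B(0,3/4)$, the constants do not depend on $\zeta$.

If $k=0$, then $t/\sigma\to0$ and $z\to\infty$ uniformly. By (26), $b\ge0$ on $B(0,1-\zeta)$ and $b\ge ct$ on $B(0,3/4)$. Taking $\zeta$ small and using (20), we get $\mathcal B(F_0)\ge ct-Ch^s$.

Now let $k\in\mathcal K$ and suppose $\Lambda_k\ge\tau/2$. Put $\sigma_0=\sqrt{th^k}$, so that $\Lambda_k=\sigma_0^{1+1/k}$. Then $\tau=o(\sigma_0)$, and in particular $t=o(h^k)$. So (26) applies on $B(0,1-\zeta)$, where $z=f/\sigma+o(1)\ge-o(1)$. We draw three conclusions.

- Where $z\ge1$, we have $b\ge0$.
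- Where $z<1$, we have $\Delta^k\le C\sqrt t(\Delta+h)^{k/2}$. This forces $\Delta\le h$ and $\Delta^k\le C\sigma_0$. The set has measure $O(\sigma_0^{1/k})$, and $b\ge-o(\sigma_0)$ on it.
- On the shell $C'\sigma_0\le\Delta^k\le2C'\sigma_0$, with $C'$ large, we have $1\le z\le C$ and $b\ge c\sigma_0$. Its measure is at least $c\sigma_0^{1/k}$.

For small $\zeta$, it follows that $\mathcal B(F_k)\ge c\Lambda_k-Ch^s$. Altogether $\max_k\mathcal B(F_k)\ge cR-Ch^s$ for large $n$, with constants independent of $L$ and of the sequence $(h_n)$. This proves (24) unless $R\le C_1h^s$, for a fixed constant $C_1$.

*Step 4: the term $h^s$.* Suppose $R\le C_1h^s$. Let $P\ge0$ be smooth and $\mathbb Z^d$-periodic with mean one. The function $\varphi*P$ has mean one and is bounded independently of $P$. The mean of $\psi(P)$ tends to infinity as $P$ concentrates. Fix $P$ such that the mean of $\psi(P)-\psi(\varphi*P)$ is at least $2$.

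For a constant $A\ge1$, put $v=Ah^s$ and

$$f(x)=(1-m)F_0(x)+v\,w(x)P(x/h), \tag{27}$$

where $m=O(v)$ makes $f$ a density. Then $f\in\mathcal H_L$ if $L$ is large in terms of $A$. In the rest of this step, $n$ is large and $C$ does not depend on $A$.

On $B(x_0,2)$ we have $f_h(x)/v=w(x)(\varphi*P)(x/h)+o(1)$ uniformly. The integral of $f_h-f$ over this ball is $O(h^j)$ for every $j$. Use $\psi(y)=v\psi(y/v)+y\log v$ and average over periods. Together with Proposition 1, this gives

$$\int_{B(x_0,2)}[\psi(f_h)-\psi(f)]\le-v,\qquad\int_{B(x_0,2)}|b|\le C\sqrt{tv}.$$

On $B(0,2)$, the second component of (27) changes $f_h$ and $\sigma^2/t$ by $O(h^j)$ for every $j$. There $|f_h-f|\le Ch^s$ and $\sigma^2\le Ct(f+h^s)$, so $|b|\le C\tau$. By (20) for $F_0$, this ball contributes at most $C\tau$ to $|\mathcal B(f)|$.

Therefore $\mathcal B(f)\le(-A+C\sqrt A+C)h^s$. A large fixed $A$ completes the proof of (24).

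*Step 5: the logarithm in (25).* Let $S=B(0,6)$, on which $\log g$ is bounded. For every $j$,

$$\widehat{\mathcal D}_{n,h,\varepsilon_n}-\widetilde{\mathcal D}_{n,h}=\int_S\hat f_-\log(\hat f_-/g)+O\big(\mathcal L(\varepsilon_n)+h^j\big).$$

Put $\mathcal E_1=\mathcal E+\tau$. Then $\mathcal E_1\le C\sqrt R$. Also $\int_S\mathcal E_1\le CR$, by Lemma 2 and because $\mathcal E\le C\tau$ outside $\Omega$. The inequality $y\log y\le y^2/\mathcal E_1+y\log\mathcal E_1$, Proposition 1 and the bound $|\mathcal B(f)|\le CR$ give

$$\mathbb E\widehat{\mathcal D}_{n,h,\varepsilon_n}-\mathcal D\le o\big(R\log(1/R)\big)-\tfrac12\log(1/R)\int_S\mathbb E\hat f_-.$$

It remains to find $f\in\mathcal H_L$ with $\int_S\mathbb E\hat f_-\ge cR$. We distinguish cases according to the largest term of $R$.

If it is $\Lambda_k$, take $f=F_k$. On $\{\Delta^k\le\sigma_0\}$, the ratio $z$ is bounded and $\sigma\asymp\sigma_0$. The normal approximation of Step 2 gives $\mathbb E\hat f_-\ge c\sigma_0$ there, as required.

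If it is $h^s$, choose a smooth periodic $P\ge0$ such that $\varphi*P$ is negative somewhere. A narrow bump repeated with a large period has this property. Take (27) with $A=1$ and use $\mathbb E\hat f_-\ge(f_h)_-$.

If it is $t$, take $f=(1-t)F_0+tw$. Where $w(x)>0$, the characteristic function of $\hat f(x)/t$ converges to

$$\xi\mapsto\exp\Big(w(x)\int\big(e^{i\xi\varphi(u)}-1\big)\,du\Big).$$

This infinitely divisible law has negative jumps, so it charges $(-\infty,0)$. Fatou's lemma gives $\liminf t^{-1}\int_S\mathbb E\hat f_->0$. ∎

**Corollary 2.** *The best rate in (24) over all admissible bandwidth sequences is $n^{-\alpha^*}$, where*

$$\alpha^*=\min\Big\{\frac12,\ \frac s{s+d},\ \min_{k\in\mathcal K,\,k<d}\frac s{d-k+2ks/(k+1)}\Big\}.$$

*In particular, $\widetilde{\mathcal D}$ attains the rate $n^{-1/2}$ over $\mathcal H_L$ if and only if*

$$s\ge s_d:=\max\Big\{d,\ \max_{k\text{ even},\ 2\le k<d}\frac{(k+1)(d-k)}2\Big\}.$$

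**Proof.** For $k\ge d$, we have $\Lambda_k\le n^{-1/2}$. The other $\Lambda_k$, and $t$, decrease in $h$. Balance each of them against $h^s$ and take the largest resulting bandwidth. ∎

Thus $s_d=d$ for $d\le6$, while $s_7=7.5$, $s_{10}=15$ and $s_d\sim d^2/8$. Under the conditions of (25), $\widehat{\mathcal D}$ attains the rate $n^{-1/2}$ if and only if $s>s_d$.

The next result shows that the tail functional $W$ is also needed in (18).

**Proposition 2.** *Assume (H.1) with $s\le6$, and let $f=g=c_\beta(1+|x|^2)^{-(d+\beta)/2}$ with $\beta>0$ small enough. Along any bandwidth sequence with $h^s\le t\to0$, almost surely*

$$\widetilde{\mathcal D}_{n,h}-\mathcal D\asymp W(t)\asymp t^{\gamma},\qquad\gamma=\frac\beta{d+\beta}.$$

**Proof.** With constants independent of $\beta\in(0,1)$, we have $|f_h-f|\le Ch^rf$ and $\int|\varphi(u)|^{1/2}f(x-hu)\,du\le Cf(x)$. Where $f\ge t$, Proposition 1 gives $|b|\le Ct$. Where $f<t$,

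$$t\,\mathbb E|\psi(\hat f/t)|\le Ct\,\mathbb E\big(|\hat f/t|^{1/2}+|\hat f/t|^2\big)\le Cf,$$

so $b=f_h\log(t/f_h)+O(f)\ge\frac12f\log(t/f)-Cf$.

By scaling, $I(t)=\int\min(f,t)$ is asymptotic to a positive multiple of $t^\gamma$. Hence

$$\int f\log_+(t/f)=\int_0^t\frac{I(v)}v\,dv-I(t)\sim(\gamma^{-1}-1)I(t).$$

It follows that $W(t)\asymp t^\gamma$, and that $\int b\ge cI(t)$ when $\beta$ is small. Also $\int[\psi(f_h)-\psi(f)]=O(h^r)$, $T_n=\mathcal D=0$ and $n^{-1/2}=o(t^\gamma)$. Condition (H.3) holds with exponent $\beta/2$. Taking $\varepsilon_n=0$, Lemma 5 and (22) give the lower bound, and (18) gives the upper bound. ∎

## 6. Applications to hypothesis testing in model selection

Let $g_1$ and $g_2$ be two fixed candidate densities. We mark the quantities attached to $g_j$ with a superscript $(j)$.

**Theorem 3.** *Assume (H.1)–(H.4) for both models, and suppose $\mathcal L(R_n^*)=o(n^{-1/2})$. Compute $\widehat{\mathcal D}^{(j)}$ with any data-driven bandwidth and threshold that lie in $[a_n,b_n]\times[0,\varepsilon_n]$ with probability tending to one. Then*

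$$\sqrt n\big(\widehat{\mathcal D}^{(j)}-\mathcal D^{(j)}\big)\Rightarrow N\big(0,(\Sigma^{(j)})^2\big).$$

*Let $S_n^2$ be the sample variance of the variables $\log(g_2/g_1)(X_i)$, and suppose that their variance is positive. Then*

$$\sqrt n\big(\widehat{\mathcal D}^{(1)}-\widehat{\mathcal D}^{(2)}\big)/S_n$$

*converges in law to $N(0,1)$ under $H_0:\mathcal D^{(1)}=\mathcal D^{(2)}$. Otherwise its absolute value tends to infinity in probability.*

**Proof.** By (19), $\widehat{\mathcal D}^{(j)}=T_n^{(j)}+o_P(n^{-1/2})$. The difference $T_n^{(1)}-T_n^{(2)}$ is the sample mean of the $\log(g_2/g_1)(X_i)$. Apply the central limit theorem and Slutsky's lemma. ∎

The test is therefore asymptotically equivalent to Vuong's likelihood ratio test [16] for fixed models. Suppose $d=1$, $s=4$, $\varepsilon_n\le1/n$ and $X$ has all moments. Then the theorem allows every bandwidth rule with values in $[n^{-1/2+\zeta},n^{-1/8-\zeta}]$, for any small $\zeta>0$.

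## 7. Conclusion

The KLD estimator based on a bias reduced kernel behaves, almost surely and uniformly in the bandwidth and threshold, like the average of the unobserved log-likelihood ratios. The remainder is governed by the smoothing bias, the quantity $1/(nh^d)$, the threshold, the tails of $f$ and, for $s>6$, the zeros of $f$. On compactly supported Hölder classes we have determined the exact order of the error, including the logarithm lost by discarding the negative part of the estimate. These are exact rates for the estimators (2), and we do not claim that they are minimax among all estimators. Extensions to dependent data and to other divergences remain to be studied.
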